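# Advanced Composition for Gentle Measurements in Adaptive Quantum Data Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst who reuses a classical sample risks overfitting it. An analyst who reuses a quantum sample also changes it. Aaronson and Rothblum showed that an $\varepsilon$-differentially private product measurement moves a product state of $n$ registers by only $O(\varepsilon\sqrt n)$. They asked whether the damage from $k$ such measurements grows like $\sqrt k$, as classical privacy loss does.

We prove that it does, for arbitrary entangled private measurements chosen adaptively. With $\gamma=nk\varepsilon^2$, the damage exceeds $x$ with probability at most $4e^{-\Omega(x^2/\gamma)}+O(\gamma^2/x^2)$, and both terms are necessary. The analyst's whole transcript is within $O(\gamma)$ of the transcript she would obtain from a fresh sample in every round. In contrast, measurements that are assumed only to be gentle can do damage linear in $k$.

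The proof adapts the resampling and moment arguments used by Dwork, Feldman, Hardt, Pitassi, Reingold and Roth to show that privacy prevents overfitting. It also determines how much of McDiarmid's inequality survives for quantum observables on product states: the classical moment bounds hold up to the fourth moment, and fail above it.

## 1 Introduction

Differential privacy makes a sample reusable. Dwork et al. [DFH+15] showed that after the output of a private algorithm is revealed, a random dataset still behaves much like a fresh one. Their arguments rest on one observation: replacing a data point by an independent copy leaves the distribution of the dataset unchanged, and barely changes the likelihood of the output. Since privacy composes, the conclusion extends to a long adaptive analysis. By advanced composition [DRV10], the cost of $k$ rounds grows only like $\sqrt k$.

For quantum data, conditioning on an outcome is a physical disturbance. Aaronson and Rothblum [AR19] call a measurement *$a$-gentle* on a state if every outcome moves that state by at most $a$ in trace distance. They proved that $\varepsilon$-private product measurements are $O(\varepsilon\sqrt n)$-gentle on product states. For a sequence of measurements, however, their analysis adds up the damages.

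They left open whether gentleness obeys an advanced composition theorem, either in general or at least for the measurements that come from differential privacy [AR19, Section 8; see also Section 1.5]. That is, do $k$ measurements, each $a$-gentle, do damage $O(a\sqrt k)$ with high probability? We answer both versions of this question.

### 1.1 Problem Definition

The data is an unknown product state $\rho=\rho_1\otimes\cdots\otimes\rho_n$ of $n$ finite-dimensional registers. A *measurement* is a finite family of positive semidefinite *effects* $M_y$ that sum to $I$. We always use the standard square-root implementation. On a state $\tau$, outcome $y$ has probability $\operatorname{tr}(M_y\tau)$ and leaves a state proportional to $\sqrt{M_y}\,\tau\sqrt{M_y}$.

In each round $t=1,\dots,k$, an analyst chooses a number $\varepsilon_t\ge0$ and an $\varepsilon_t$-differentially private measurement, and receives its outcome $y_t$. Both choices may depend on the earlier outcomes. She has *budget* $\gamma$ if
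$$n\sum_{t=1}^k\varepsilon_t^2\le\gamma$$
on every transcript. We compare two experiments.

- In the **reuse** experiment, all measurements are applied in sequence to one copy of $\rho$. The *damage* $\Delta_t$ is the trace distance between $\rho$ and the state conditioned on $y_1,\dots,y_t$.
- In the **fresh** experiment, each measurement is applied to a new copy of $\rho$.

We want to bound the damage, and the distance between the two distributions of transcripts.

### 1.2 Our Results

Our main result makes no assumption on the measurements other than privacy. Its constants do not depend on the dimensions of the registers or on the number of outcomes.

**Theorem 1 (Informal).** *For any analyst with budget $\gamma$, with probability at least $1-\beta$, the damage at all times is*
$$O\Big(\sqrt{\gamma\log(2/\beta)}+\gamma/\sqrt\beta\Big).$$
*Moreover, every set $\mathcal E$ of transcripts satisfies*
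$$\Big|\sqrt{\Pr\nolimits_{\rm reuse}[\mathcal E]}-\sqrt{\Pr\nolimits_{\rm fresh}[\mathcal E]}\Big|=O(\gamma).$$

Suppose that every $\varepsilon_t$ equals $\varepsilon$, and put $a=\varepsilon\sqrt n$. Then the damage is $O(a\sqrt{k\log(2/\beta)})$ for all $\beta\ge a^2k$, which is the form of the classical advanced composition theorem. The second statement transfers any guarantee proved for fresh samples to a reused sample.

The next result shows that the damage bound is optimal, and that gentleness cannot replace privacy in the hypothesis.

**Theorem 2 (Informal).** *Both terms in the damage bound of Theorem 1 are necessary. In addition, whenever $ak\le1$, there are $k$ adaptively chosen measurements, each $a$-gentle on all product states, that do damage $\Omega(ak)$ with certainty.*

If arbitrary implementations were allowed, linear growth could be obtained by appending a small rotation to each measurement. Theorem 2 uses square-root implementations only.

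Our moment bounds also apply to observables of low sensitivity, that is, those with a small quantum Lipschitz constant [DMTL21].

**Theorem 3 (Informal).** *An observable of sensitivity $1$, measured on a product state, deviates from its mean by $u\sqrt n$ with probability $O(u^{-4})$. The exponent $4$ is optimal.*

Theorem 1 is proved as Theorem 13, Theorem 2 as Propositions 17 and 18, and Theorem 3 as Theorem 14. We treat pure differential privacy and make no claims about computational efficiency.

### 1.3 Overview of Techniques

In [DFH+15], the analyst and the mechanism are merged into one private algorithm. That step is not available here. Two successive outcomes have the effect $\sqrt{M}M'\sqrt{M}$, and operator inequalities for $M$ and $M'$ cannot be multiplied. We can, however, apply the resampling idea in each round.

Let $\psi$ be a product purification of $\rho$. To an outcome $y$ we associate the *likelihood operator* $L=M_y/\operatorname{tr}(M_y\rho)$. It corresponds to the ratio $\Pr[y\mid S]/\Pr[y]$, whose concentration is proved in [DFH+15, Section 4]. Privacy says that resampling one register changes $L$ by a factor of at most $e^{\pm\varepsilon}$. A round multiplies the state vector by $\sqrt L=I+X$, and $X\psi$ has norm $O(a)$.

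If these displacements had mean zero, they would add up to $O(a\sqrt k)$. In fact $\mathbb E X=-\frac12\mathbb E X^2$, so there is a drift. For a general gentle measurement the drift can have norm $\Theta(a)$, and an adaptive analyst can keep aiming it away from $\psi$. To show that the drift is $O(a^2)$ we must bound the norm of $X^2\psi$, which is a *fourth moment*.

Classically, all the moments can be controlled by resampling several points at once or by McDiarmid's inequality. By Theorem 3, no quantum argument can control all of them. We instead compare $L$ with the operator $N$ that counts the registers which have left their original states. Resampling one register at a time bounds the quadratic form of $L-I$ in terms of $N$. A commutator estimate upgrades this to a second moment bound that holds on every vector. Applying that bound twice gives the fourth moment.

Finally, we write the state vector as $\psi$ plus a martingale plus a remainder. The martingale has bounded increments and produces the Gaussian term in Theorem 1. The remainder has root mean square norm $O(\gamma)$ and produces the other term.

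### 1.4 Related Work

The closest work is [AR19]. Its Theorem 5 treats one product measurement, its Lemma 17 bounds damage additively, and its Appendix 13 discusses obstacles to composition. Square-root accumulation of damage was known for fixed projective tests that all accept with high probability, by Gao's quantum union bound [Gao15]. The outcomes we consider can be entirely unpredictable, and they determine the later measurements.

Work on shadow tomography controls the damage done by particular measurements built from averages of single-register observables [BO21, Sin24, COPW26]. Chen, O'Donnell, Pelecanos and Wright [COPW26] match the classical bounds for adaptive statistical queries. Their main tool is the excitation decomposition of Pickl [Pic11], and we borrow the operator $N$ from that line of work. Their protocols remain accurate in regimes where the state as a whole is not preserved, which we do not address. Our theorem applies to every private measurement. Locally gentle measurements are studied in [BJS25], and composition of quantum privacy, as opposed to damage, in [AN26].

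Lipschitz observables have Gaussian tails in the maximally mixed state [DMTL21]. For other states, stronger-than-polynomial bounds are known with a state-dependent Lipschitz constant [DR22] or under locality assumptions [AM23]. For arbitrary Lipschitz observables on arbitrary product states, the best earlier tail bound we know is $O(u^{-2})$, which follows from the variance inequality in [DMRF23].

## 2 Preliminaries

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We write $f\lesssim g$ for $f\le Cg$. For a positive definite operator $A$, let $\langle u,v\rangle_A=\langle u,Av\rangle$. The associated vector norm and operator norm are both written $\|\cdot\|_A$.

**Definition 4** ([AR19])**.** Two states of the $n$ registers are *neighbors* if one is obtained from the other by a channel acting on a single register. A measurement is *$\varepsilon$-differentially private* if $\operatorname{tr}(M_y\tau)\le e^\varepsilon\operatorname{tr}(M_y\tau')$ for all outcomes $y$ and all neighbors $\tau,\tau'$.

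This is privacy on all states, in the terminology of [AR19]. It holds, for example, when a classical $\varepsilon$-private algorithm is applied to the results of separate measurements of the registers. Such measurements are implemented in [AR19] by computing the local results coherently and later uncomputing them. That is a square-root implementation on registers enlarged by ancillas, so our results cover it too.

### 2.1 Privacy as stability under resampling

Choose a purification $\psi_i$ of each $\rho_i$, and regard the purifying system as part of register $i$. Effects act as the identity on the purifying systems. Put
$$\psi=\psi_1\otimes\cdots\otimes\psi_n,\qquad P_i=|\psi_i\rangle\langle\psi_i|,\qquad Q_i=I-P_i,\qquad N=\sum_iQ_i.$$
The kernel of $N$ is spanned by $\psi$. We use the norms
$$\|v\|_{(1)}=\|(N+I)^{1/2}v\|,\qquad \|v\|_{(2)}=\|(N+I)v\|.$$

The *resampling map* of register $i$ is $\mathcal R_i(A)=I_i\otimes\langle\psi_i|A|\psi_i\rangle$. These maps are positive and unital, and they commute. Applying all of them to $A$ gives $\langle\psi,A\psi\rangle I$. The operator $\mathcal R_i(A)$ commutes with $P_i$, and $P_iAP_i=\mathcal R_i(A)P_i$.

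**Definition 5.** A positive definite operator $A$ is *$\eta$-stable* if for every $i$,
$$-\eta\,\mathcal R_i(A)\preceq A-\mathcal R_i(A)\preceq\eta\,\mathcal R_i(A).$$

Stability is preserved by positive scaling, by adding $I$, and by each $\mathcal R_j$.

**Lemma 6.** *Every nonzero effect $M$ of an $\varepsilon$-differentially private measurement is $(e^\varepsilon-1)$-stable.*

*Proof.* Replacing register $i$ by a fresh copy of $\rho_i$ turns any state into a neighbor. Hence
$$e^{-\varepsilon}\mathcal R_i(M)\preceq M\preceq e^\varepsilon\mathcal R_i(M).$$
Iterating gives $e^{-n\varepsilon}pI\preceq M\preceq e^{n\varepsilon}pI$, where $p=\langle\psi,M\psi\rangle$. Thus $p>0$ and $M$ is positive definite. ∎

We discard zero effects from now on.

## 3 Differential Privacy and the Moments of the Likelihood Operator

Throughout this section $L$ is $\eta$-stable, $\langle\psi,L\psi\rangle=1$, and
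$$\alpha=\eta\sqrt n\le1/10.$$
If $\eta=0$ then $L=I$ and the results are trivial, so assume $\eta>0$. Since $L$ may have very large eigenvalues, we work with
$$G=L+I,\qquad T=(L-I)G^{-1}=I-2G^{-1}.$$
The operator $T$ is a self-adjoint contraction for $\langle\cdot,\cdot\rangle_G$, and $\|v\|\le\|v\|_G$. Define
$$\|v\|_*^2=\|v\|_G^2+\sum_i\|Q_iv\|_G^2 .$$

### 3.1 Resampling one register at a time

Let $A$ be $\eta$-stable and let $F=\mathcal R_i(A)$. Stability gives
$$|\langle u,(A-F)v\rangle|\le\eta\|u\|_F\|v\|_F. \tag{1}$$
Write $x=\|P_iv\|_F$ and $z=\|Q_iv\|_F$. Then $\|v\|_F^2=x^2+z^2$. Because $P_i(A-F)P_i=0$,
$$\big|\,\|v\|_A^2-x^2-z^2\big|\le2\eta xz+\eta z^2. \tag{2}$$

**Lemma 7.** *For $\eta\le\lambda\le1/2$,*
$$(1-\alpha^2/\lambda)I-2\lambda N\ \preceq\ L\ \preceq\ e^{\alpha^2/\lambda}e^{2\lambda N}.$$

*Proof.* The right side of (2) is at most $(\eta^2/\lambda)x^2+2\lambda z^2$. So every $\eta$-stable $A$ satisfies
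$$\mathcal R_i(A)W_i^-\preceq A\preceq\mathcal R_i(A)W_i^+,\qquad W_i^\pm=(1\pm\eta^2/\lambda)P_i+(1\pm2\lambda)Q_i.$$
Apply this to $L$ with $i=1$, then to $\mathcal R_1(L)$ with $i=2$, and so on. At each step the factors already extracted are positive semidefinite and commute with both sides of the new inequality. Therefore
$$\prod_iW_i^-\preceq L\preceq\prod_iW_i^+.$$
The claim follows from $1+b\le e^b$, and from $\prod_i(1-b_i)\ge1-\sum_ib_i$ for $b_i\in[0,1]$. ∎

Call a vector *low* if it lies in the spectral subspace $N\le\alpha^{-2}$. If $v$ is low, so is each $Q_iv$.

**Lemma 8.** *The following hold for all $i$, all $t\ge0$ and all vectors $u,v$.*

1. *$\|Q_i\|_G\le3$ and $\|e^{-tN}\|_G\le2$.*
2. *$|\langle P_iu,Q_iv\rangle_G|\le2\eta\|u\|_G\|Q_iv\|_G$.*
3. *$\|[Q_i,T]\|_G\le12\eta$.*
4. *If $v$ is low, then $\|v\|_G\le5\|v\|$ and $\|v\|_*\le5\|v\|_{(1)}$.*

*Proof.* We use (1) and (2) with $A=G$ and $F=\mathcal R_i(G)$.

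*Part 1.* We have $x=\|P_iv\|_G$, and
$$\|v\|_G^2\ge x^2-2\eta xz+(1-\eta)z^2\ge\Big(1-\frac{\eta^2}{1-\eta}\Big)x^2\ge e^{-2\eta^2}x^2.$$
Hence $\|P_i\|_G\le e^{\eta^2}$ and $\|Q_i\|_G\le3$. The operator $e^{-tN}=\prod_i\big(e^{-t}I+(1-e^{-t})P_i\big)$ therefore has norm at most $e^{\alpha^2}\le2$.

*Part 2.* Since $P_iFQ_i=0$, inequality (1) bounds the left side by $\eta\|u\|_F\|Q_iv\|_F$. Now use $F\preceq G/(1-\eta)$.

*Part 3.* The operator $G^{1/2}F^{-1}G^{1/2}$ has the same spectrum as $F^{-1/2}GF^{-1/2}$, and this spectrum lies in $[1-\eta,1+\eta]$. As $G\succeq I$,
$$\|G^{-1}-F^{-1}\|_G=\big\|(I-G^{1/2}F^{-1}G^{1/2})G^{-1}\big\|\le\eta.$$
Finally, $[Q_i,T]=-2[Q_i,G^{-1}-F^{-1}]$, and part 1 applies.

*Part 4.* On the low subspace, $N\le\min(n,\alpha^{-2})\le\sqrt n/\alpha=1/\eta$. Take $\lambda=\max(\alpha^2,\eta)$ in Lemma 7. Then $\alpha^2/\lambda\le1$, and $\lambda N\le1$ on this subspace. Thus $\|v\|_G^2\le(1+e^3)\|v\|^2\le25\|v\|^2$. Applying this to each $Q_iv$ as well gives the second bound. ∎

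### 3.2 The first, second and fourth moments

**Lemma 9.** *For every vector $v$, $\ |\langle v,Tv\rangle_G|\le41\alpha\|v\|_G\|v\|_*$.*

*Proof.* Normalize so that $\|v\|_G=1$, and let $m=\|v\|_*^2$. By Lemma 8(1), $1\le m\le10n$. The claim is trivial if $\alpha\sqrt m\ge1$. Otherwise set $\lambda=4\alpha/\sqrt m$, which lies in $[\eta,1/2]$. Note that
$$\langle v,Tv\rangle_G=\langle v,(L-I)v\rangle=\|v\|_G^2-2\|v\|^2.$$
We have $\|v\|\le1$ and $\langle v,Nv\rangle\le m$. By Lemma 7, the displayed quantity is therefore at least $-\alpha^2/\lambda-2\lambda m\ge-9\alpha\sqrt m$.

For the upper bound, let $v_t=e^{-tN}v$. Since $e^{-tN}$ commutes with each $Q_i$, Lemma 8(1) gives $\|v_t\|_G\le2$ and $\sum_i\|Q_iv_t\|_G^2\le4m$. By Lemma 8(2) and Cauchy–Schwarz,
$$-\frac{d}{dt}\|v_t\|_G^2=2\sum_i\Big(\|Q_iv_t\|_G^2+\operatorname{Re}\langle P_iv_t,Q_iv_t\rangle_G\Big)\le8m+16\alpha\sqrt m\le10m.$$
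By Lemma 7, and because $\alpha^2/\lambda=\alpha\sqrt m/4\le1/4$,
$$\|v_\lambda\|_G^2\le(1+e^{\alpha^2/\lambda})\|v\|^2\le2\|v\|^2+\alpha\sqrt m.$$
Integrating the derivative over $[0,\lambda]$ yields
$$\|v\|_G^2-2\|v\|^2\le\alpha\sqrt m+10\lambda m=41\alpha\sqrt m. \qquad ∎$$

To pass to higher moments, we use the fact that $T$ almost commutes with each $Q_i$.

**Theorem 10.** *Every low vector $v$ satisfies*
$$\|Tv\|_G\lesssim\alpha\|v\|_{(1)},\qquad \|Tv\|_*\lesssim\alpha\|v\|_{(2)},\qquad \|T^2v\|_G\lesssim\alpha^2\|v\|_{(2)}.$$
*In particular, $\langle\psi,(L-I)^4(L+I)^{-3}\psi\rangle\lesssim\alpha^4$.*

*Proof.* Define an operator $\Lambda$ by
$$\langle u,\Lambda w\rangle_G=\langle u,w\rangle_G+\sum_i\langle Q_iu,Q_iw\rangle_G.$$
In the $G$ inner product, $\Lambda$ is self-adjoint, $\Lambda\succeq I$, and $\langle w,\Lambda w\rangle_G=\|w\|_*^2$. Since $T$ is also self-adjoint,
$$\langle u,[\Lambda,T]w\rangle_G=\sum_i\Big(\langle Q_iu,[Q_i,T]w\rangle_G-\langle[Q_i,T]u,Q_iw\rangle_G\Big).$$
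By Lemma 8(3) and Cauchy–Schwarz, this has absolute value at most
$$12\alpha\big(\|u\|_*\|w\|_G+\|u\|_G\|w\|_*\big).$$
This estimate and Lemma 9 are the two hypotheses of Lemma 19 in Appendix B. That lemma gives
$$\|Tw\|_G\lesssim\alpha\|w\|_*\qquad\text{for every vector }w. \tag{3}$$
The first claim now follows from Lemma 8(4).

For the second claim, write $Q_iTv=TQ_iv+[Q_i,T]v$. Apply the first claim to $v$ and to each $Q_iv$, and apply Lemma 8(3) and 8(4) to the commutators. We obtain
$$\|Tv\|_*^2\lesssim\alpha^2\Big(\|v\|_{(1)}^2+\sum_i\|Q_iv\|_{(1)}^2\Big)=\alpha^2\|v\|_{(2)}^2.$$
The third claim follows from (3) with $w=Tv$. Taking $v=\psi$ gives the last statement. ∎

## 4 From One Measurement to Many

Fix $0<s\le1/100$, and let $\Pi$ be the orthogonal projection onto the subspace $N\le1/s$.

### 4.1 A single round

Consider a measurement whose effects are $\eta$-stable, where $\alpha^2=n\eta^2\le s$. Every vector in the range of $\Pi$ is then low. Draw an outcome $y$ with its fresh probability $p_y=\langle\psi,M_y\psi\rangle$, and set
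$$L=M_y/p_y,\qquad X=\sqrt L-I,\qquad d=\tfrac12\Pi(L-I)\psi.$$
The vector $d$ will serve as a mean-zero approximation to the displacement $X\psi$. Since the effects sum to $I$,
$$\mathbb EL=I,\qquad \mathbb E[\sqrt L\,X]=\mathbb E[X+X^2]=\tfrac12\mathbb E[X^2]. \tag{4}$$

**Lemma 11.** *For every outcome $y$ and every $v$ in the range of $\Pi$:*

1. *$\|Xv\|\lesssim\alpha\|v\|_{(1)}$.*
2. *$\|\mathbb E[X^2]v\|\lesssim\alpha^2\|v\|_{(2)}$.*
3. *$\mathbb Ed=0$, $\ d\perp\psi$, and $\|d\|_{(1)}\lesssim\alpha$.*
4. *$\|X\psi-d\|\lesssim\alpha\sqrt s$.*

*Proof.* Define $G$ and $T$ from $L$ as in Section 3. For $z>0$,
$$(\sqrt z-1)^2\le\frac{(z-1)^2}{z+1},\qquad \sqrt z-1-\frac{z-1}{z+1}=\frac{\sqrt z\,(\sqrt z-1)^2}{z+1}.$$
Since $X$, $G$ and $T$ are functions of $L$, it follows that
$$X^2\preceq GT^2,\qquad G^{-1}X^4\preceq GT^4,\qquad (X-T)^2\preceq GT^4. \tag{5}$$

*Part 1.* By (5), $\|Xv\|\le\|Tv\|_G$. Apply Theorem 10.

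*Part 2.* Let $u$ be a unit vector. Then $\mathbb E\|u\|_G^2=2$ by (4). So by (5) and Theorem 10,
$$|\langle u,\mathbb E[X^2]v\rangle|\le\mathbb E\big[\|u\|_G\,\|G^{-1/2}X^2v\|\big]\le\sqrt2\max_y\|T^2v\|_G\lesssim\alpha^2\|v\|_{(2)}.$$

*Part 3.* The first two assertions follow from $\mathbb EL=I$ and $\langle\psi,L\psi\rangle=1$. Next, $\Pi$ commutes with $N$, and $Q_id\perp\psi$. Since $P_i\psi=\psi$ and $\|\psi\|_G=\sqrt2$, Lemma 8(2) and 8(4) give
$$\|N^{1/2}d\|^2=\tfrac12\sum_i\langle Q_id,\psi\rangle_G\lesssim\eta\sum_i\|Q_id\|\le\alpha\|N^{1/2}d\|.$$
Finally, $N+I\preceq2N$ on the orthogonal complement of $\psi$.

*Part 4.* Using $T-\frac12(L-I)=-\frac12GT^2$, write
$$X\psi-d=(X-T)\psi+(I-\Pi)T\psi-\tfrac12\Pi GT^2\psi.$$
By (5), the first term has norm at most $\|T^2\psi\|_G\lesssim\alpha^2$. The second has norm at most
$$\sqrt s\,\|N^{1/2}T\psi\|\le\sqrt s\,\|T\psi\|_*\lesssim\alpha\sqrt s.$$
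Lemma 8(4) gives $\|\Pi G^{1/2}\|\le5$, so the third has norm $\lesssim\|T^2\psi\|_G\lesssim\alpha^2$. The claim follows because $\alpha\le\sqrt s$. ∎

### 4.2 Adaptive composition

Fix a deterministic analyst with budget $0<\gamma\le1/400$, and take $s=4\gamma$. Let $\alpha_t=(e^{\varepsilon_t}-1)\sqrt n$. This number is determined before round $t$. Since $\varepsilon_t\le1$, we have $\sum_t\alpha_t^2\le s$ on every transcript.

All expectations below refer to the **fresh** experiment, and $\mathbb E_{t-1}$ denotes expectation given the first $t-1$ outcomes. Let $L_t,X_t,d_t$ be the objects of Section 4.1 for round $t$. Define
$$\phi_t=\sqrt{L_t}\cdots\sqrt{L_1}\,\psi.$$
This vector describes the reuse experiment completely. The purified state after a transcript is $\phi_t/\|\phi_t\|$, and
$$\Pr\nolimits_{\rm reuse}[y_1,\dots,y_t]=\|\phi_t\|^2\,\Pr\nolimits_{\rm fresh}[y_1,\dots,y_t]. \tag{6}$$
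Decompose it as
$$\phi_t=\psi+m_t+r_t,\qquad m_t=d_1+\cdots+d_t,$$
and let $U=\max_t\|m_t\|_{(1)}$.

**Lemma 12.** *For every $x>0$, $\ \Pr_{\rm fresh}[U\ge x]\le2e^{-x^2/(Cs)}$. Moreover, $\mathbb E\|r_k\|^2\lesssim s^2$.*

*Proof.* By Lemma 11(3), $m_t$ is a martingale whose increments satisfy $\|d_t\|_{(1)}\le C\alpha_t$. The first claim is therefore Lemma 20 in Appendix B. In particular, $\mathbb EU^2\lesssim s$ and $\mathbb EU^4\lesssim s^2$.

The remainder satisfies $r_0=0$ and
$$r_t=\sqrt{L_t}\,r_{t-1}+e_t,\qquad e_t=X_t(\psi+m_{t-1})-d_t.$$
Since $\mathbb E_{t-1}L_t=I$,
$$\mathbb E_{t-1}\|r_t\|^2=\|r_{t-1}\|^2+2\operatorname{Re}\langle r_{t-1},b_t\rangle+\mathbb E_{t-1}\|e_t\|^2, \tag{7}$$
where $b_t=\mathbb E_{t-1}[\sqrt{L_t}\,e_t]$ is the drift.

Put $u=\|m_{t-1}\|_{(1)}$. The vectors $\psi$, $m_{t-1}$ and $d_t$ all lie in the range of $\Pi$. By Lemma 11(1) and 11(4),
$$\|e_t\|^2\lesssim\alpha_t^2(s+u^2).$$
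By (4) and $\mathbb E_{t-1}d_t=0$,
$$b_t=\tfrac12\mathbb E_{t-1}[X_t^2](\psi+m_{t-1})-\mathbb E_{t-1}[X_td_t].$$
On the range of $\Pi$ we have $N+I\preceq(2/s)I$, so $\|\psi+m_{t-1}\|_{(2)}\le1+u\sqrt{2/s}$. Lemma 11(2) bounds the first term of $b_t$, and Lemma 11(1) and 11(3) bound the second. Thus
$$\|b_t\|\lesssim\alpha_t^2(1+u/\sqrt s).$$
By the arithmetic–geometric mean inequality,
$$2\|r_{t-1}\|\|b_t\|\le\frac{\alpha_t^2}{s}\|r_{t-1}\|^2+C\alpha_t^2(s+u^2).$$
Substituting in (7) gives
$$\mathbb E_{t-1}\|r_t\|^2\le e^{\alpha_t^2/s}\|r_{t-1}\|^2+C\alpha_t^2\big(s+\|m_{t-1}\|_{(1)}^2\big).$$

Multiply by $\exp(-\sum_{j\le t}\alpha_j^2/s)$. This factor is determined before round $t$ and lies in $[1/e,1]$. Taking expectations and telescoping, we get
$$e^{-1}\,\mathbb E\|r_k\|^2\le C\,\mathbb E\sum_t\alpha_t^2(s+U^2)\le Cs(s+\mathbb EU^2)\lesssim s^2. \qquad ∎$$

**Theorem 13.** *There is an absolute constant $C$ with the following property. For every product state, every analyst with budget $\gamma>0$, every set $\mathcal E$ of transcripts and every $x>0$,*
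$$\Big|\sqrt{\Pr\nolimits_{\rm reuse}[\mathcal E]}-\sqrt{\Pr\nolimits_{\rm fresh}[\mathcal E]}\Big|\le C\gamma \tag{8}$$
*and*
$$\Pr\nolimits_{\rm reuse}\Big[\max_{t\le k}\Delta_t\ge x\Big]\le4e^{-x^2/(C\gamma)}+\frac{C\gamma^2}{x^2}. \tag{9}$$

*Proof.* Both bounds are preserved by averaging over the analyst's coins; for (8), use the triangle inequality in $L^2$. So assume that she is deterministic. We may also assume $x\le1$ and, by enlarging $C$, that $\gamma\le1/400$.

Since $m_k\perp\psi$, we have $1\le\|\psi+m_k\|\le1+\|m_k\|^2/2$. Hence
$$\big|\|\phi_k\|-1\big|\le\|r_k\|+U^2/2.$$
By Lemma 12, $\mathbb E(\|\phi_k\|-1)^2\lesssim\gamma^2$. By (6), the two square roots in (8) are the $L^2$ norms of $\|\phi_k\|\mathbf 1_{\mathcal E}$ and $\mathbf 1_{\mathcal E}$ in the fresh experiment. The triangle inequality proves (8).

For fixed $\rho$, the damage is a function of the transcript. Modify the analyst so that she makes only the trivial measurement once the damage has reached $x$. Her budget is still $\gamma$, so to prove (9) it suffices to bound the probability that $\Delta_k\ge x$.

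The trace distance between the pure states $\psi$ and $\phi_k/\|\phi_k\|$ is the distance from $\psi$ to the line spanned by $\phi_k$. Discarding the purifying systems cannot increase it. Therefore
$$\Delta_k\le\|\phi_k-\psi\|\le U+\|r_k\|.$$
Lemma 12 and Markov's inequality give
$$\Pr\nolimits_{\rm fresh}[\Delta_k\ge x]\le2e^{-x^2/(C\gamma)}+C\gamma^2/x^2.$$
By (8), the probability of this event in the reuse experiment is at most twice as large, plus $O(\gamma^2)$. This proves (9). ∎

## 5 Applications

A Hermitian operator $H$ has *sensitivity* at most $\kappa$ if for each $i$ there is a Hermitian $H_i$, acting trivially on register $i$, with $\|H-H_i\|\le\kappa/2$. The least such $\kappa$ is the quantum Lipschitz constant of [DMTL21]. For diagonal $H$, this is the bounded differences condition.

### 5.1 A quantum bounded differences inequality

**Theorem 14.** *Let $H$ have sensitivity at most $\kappa$, let $\rho$ be a product state, and let $\mu=\operatorname{tr}(H\rho)$. Then*
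$$\operatorname{tr}\big(\rho(H-\mu I)^4\big)\le C\kappa^4n^2.$$
*Hence measuring $H$ gives a value at distance at least $u\kappa\sqrt n$ from $\mu$ with probability at most $C/u^4$. For no $p>4$ is there a bound $C_p/u^p$ on this probability, or a bound $C_p(\kappa\sqrt n)^p$ on the $p$-th absolute central moment.*

*Proof.* We have $\|H-\mathcal R_i(H)\|\le\kappa$. Telescoping over the registers gives $\|H-\mu I\|\le n\kappa$. For small $\lambda>0$, the operator $L=I+\lambda(H-\mu I)$ is therefore $\eta$-stable with $\eta=\lambda\kappa/(1-\lambda n\kappa)$. Apply the last statement of Theorem 10, divide by $\lambda^4$, and let $\lambda\to0$. This proves the moment bound, and Markov's inequality gives the tail bound.

For optimality, take $n$ qubits in the state $|0^n\rangle$, so that $N$ is the Hamming weight. Let
$$H=N+|0^n\rangle\langle1^n|+|1^n\rangle\langle0^n|.$$
Its sensitivity is at most $3$ and its mean is $0$. On the invariant subspace spanned by $|0^n\rangle$ and $|1^n\rangle$, it acts as $\begin{pmatrix}0&1\\1&n\end{pmatrix}$. This matrix has an eigenvalue $h\in[n,n+1]$ with eigenvector $(1,h)$. That eigenvalue is observed with probability $1/(1+h^2)\ge1/(5n^2)$.

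So the tail at $u=\sqrt n/3$ is $\Omega(u^{-4})$. The $p$-th moment is at least $n^{p-2}/5$, which is not $O(n^{p/2})$ when $p>4$. ∎

### 5.2 Gentle answers to adaptive low-sensitivity queries

A *low-sensitivity query* is an operator $0\preceq H\preceq I$ of sensitivity at most $1/n$. Averages of single-register observables with values in $[0,1]$ are examples, but $H$ need not be a sum of local terms.

**Corollary 15.** *Let $a,\beta,\tau\in(0,1/2)$, and put $J=\lceil\log_2(1/\tau)\rceil$. Suppose that*
$$n\ge\frac{C\,kJ\log(kJ/\beta)}{\tau^2}\left(\frac{\log(1/\beta)}{a^2}+\frac1{a\sqrt\beta}\right).$$
*Then one copy of a product state $\rho$ suffices to answer $k$ adaptively chosen low-sensitivity queries $H_1,\dots,H_k$ with the following guarantee. With probability at least $1-\beta$, every answer is within $3\tau$ of $\operatorname{tr}(H_j\rho)$, and the damage never exceeds $a$.*

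For constant $\beta$ this is $\tilde O(k/(\tau a)^2)$ registers. Adding up the damages of the same measurements would give a bound quadratic in $k$.

*Proof.* To compare a query $H$ with a threshold $\theta$, use the effects
$$M_\pm=\frac12I\pm\frac1{2\pi}\arctan\frac{H-\theta I}{\tau}.$$
Their spectra lie in $[1/4,3/4]$. The formula $\arctan z=\int_0^\infty e^{-t}\sin(tz)\,dt/t$ shows that $\|\arctan A-\arctan B\|\le\|A-B\|$ for Hermitian $A,B$. So for each $i$, the effect $M_\pm$ is within $1/(4\pi n\tau)$ of an operator acting trivially on register $i$. The measurement is therefore $1/(n\tau)$-differentially private.

Let $\mu=\operatorname{tr}(H\rho)$. Since $n\ge C/\tau^2$, Theorem 14 puts at least $0.99$ of the spectral weight of $H$ within $\tau$ of $\mu$. Hence, if $|\mu-\theta|\ge2\tau$, the outcome on a fresh copy equals the sign of $\mu-\theta$ with probability at least $0.6$.

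Answer each query by $J$ steps of binary search. In each step take the majority of $O(\log(kJ/\beta))$ repetitions. In the fresh experiment, all answers are within $3\tau$ except with probability $\beta/8$.

The whole interaction has budget $\gamma=O\big(kJ\log(kJ/\beta)/(n\tau^2)\big)$. The assumption on $n$ makes
$$\gamma\le c\min\{a^2/\log(1/\beta),\ a\sqrt\beta\}.$$
In the reuse experiment, (8) then bounds the probability of an inaccurate answer by $\beta/2$, and (9) bounds the probability of excessive damage by $\beta/2$. ∎

## A Adaptivity in steering a quantum state

We describe an analyst who uses past outcomes to make the drift point away from the original state in every round.

Fix $n$, $k$, and an angle $\omega>0$ with $k\omega\le1/2$. Each register has a basis indexed by $\{0\}\cup\{\pm1\}^k$, and the data is $\psi=|0\rangle^{\otimes n}$. Let $V$ be the real span of the vectors $|z\rangle^{\otimes n}$ for $z\in\{\pm1\}^k$. Let $g_t$ be the diagonal operator that averages the $t$-th coordinate over the $n$ registers, with the symbol $0$ contributing zero.

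The analyst maintains the following invariant. Before round $t$, the state is $\cos\theta\,\psi+\sin\theta\,\chi$, where $\chi\in V$ is a unit vector whose coefficient on $|z\rangle^{\otimes n}$ depends only on $z_1,\dots,z_{t-1}$. She can compute $\theta$ and $\chi$ from the transcript. Initially $\theta=0$ and $\chi$ is the uniform superposition.

Let $O$ be the rotation by $\omega$ from $\psi$ towards $\chi$, extended by the identity on the orthogonal complement of their plane. In round $t$ she measures
$$M_y=\tfrac12\,O^\dagger(I+yg_t/2)\,O,\qquad y=\pm1.$$

**Lemma 16.** *Each of these measurements is $(4\omega+2/n)$-differentially private and $(4\omega+n^{-1/2})$-gentle on all product states. After $k$ rounds, $k\omega/40\le\theta\le2k\omega$ on every transcript.*

*Proof.* We have $M_y\succeq I/4$ and $\|O-I\|\le\omega$. For each $i$, the effect $M_y$ is within $\omega/2+1/(4n)$ of an operator acting trivially on register $i$. So outcome probabilities on neighbors differ by at most $\omega+1/(2n)$. This proves privacy.

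Let $\Psi$ purify a product state, and put $q=\sqrt{1+y\langle\Psi,g_t\Psi\rangle/2}\ge0.7$. The variance of $g_t$ is at most $1/n$, so
$$\big\|\big(\sqrt{I+yg_t/2}-qI\big)\Psi\big\|\le0.4/\sqrt n.$$
Conjugating by $O$ changes the square root by at most $2.5\omega$ in norm. Hence $\|q^{-1}\sqrt{2M_y}\,\Psi-\Psi\|\le4\omega+n^{-1/2}$. This proves gentleness.

To follow the state, let $\chi'=\sqrt{I+yg_t/2}\,\chi$. The coordinate $z_t$ is unbiased in $\chi$. So $\chi'$ is a unit vector in $V$, and
$$\langle\chi,\chi'\rangle=c_0:=\tfrac12\big(\sqrt{3/2}+\sqrt{1/2}\big)<0.97.$$
The new state is $O^\dagger\big(\cos(\theta+\omega)\psi+\sin(\theta+\omega)\chi'\big)$. It lies in the real span of $\psi,\chi,\chi'$, so the invariant is preserved. Its angle $\theta'$ with $\psi$ satisfies
$$\cos\theta'=\cos\theta-(1-c_0)\sin\omega\,\sin(\theta+\omega).$$

The triangle inequality for angles gives $\theta'\le\theta+2\omega$, so all the angles involved are at most $1$. The last display gives $\theta'>\theta$. If $\theta'\le\theta+\omega$, then $\cos\theta-\cos\theta'\le(\theta'-\theta)\sin(\theta+\omega)$. In either case,
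$$\theta'-\theta\ge(1-c_0)\sin\omega\ge\omega/40. \qquad ∎$$

**Proposition 17.** *If $ak\le1$, there are $k$ adaptively chosen measurements whose square-root implementations are $a$-gentle on all product states, and which damage some product state by at least $ak/250$ on every transcript.*

*Proof.* Take $\omega=a/5$ and $n\ge\omega^{-2}$ in Lemma 16. The damage is $\sin\theta\ge k\omega/50$. ∎

**Proposition 18.** *Let $0<\gamma\le1$ and $0<x\le c$. Each of the following is achieved, in the reuse experiment, by some analyst with budget $\gamma$ on some product state.*

1. *$\Pr[\Delta_k\ge x]\ge c\min(1,\gamma^2/x^2)$.*
2. *$\Pr[\Delta_k\ge x]\ge c\,e^{-Cx^2/\gamma}$.*
3. *$\Pr[\Delta_k\ge c\sqrt\gamma]\ge c$, for any prescribed number $n$ of registers.*

*Proof. Part 1.* Take $n$ large, $\omega=1/n$ and $k_0=\lfloor\gamma n/40\rfloor$. Run the analyst of Lemma 16 for $k_0$ rounds. This uses budget at most $36k_0/n$. It leaves the state $\cos\theta\,\psi+\sin\theta\,\chi$ with $W_0:=\sin^2\theta\ge c\gamma^2$.

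If $W_0\ge x^2$, we are done. Otherwise, repeat the two-outcome measurement with accepting effect $I/4+N/(2n)$. Stop when the damage reaches $x$, or after $k_0$ repetitions. This measurement is $(2/n)$-private, so the total budget is at most $40k_0/n\le\gamma$.

Since $N\psi=0$ and $N\chi=n\chi$, the second stage is a classical experiment. With probability $W_0$ a hidden event $B$ occurs. The outcomes are then independent, with acceptance probability $3/4$ if $B$ occurs and $1/4$ otherwise. The squared damage after $j$ repetitions is the posterior probability $W_j$ of $B$.

Let $S$ be the event that $W_j$ reaches $x^2$ within $k_0$ steps. For large $n$, the law of large numbers gives $\Pr[S\mid B]\ge1/2$. One step multiplies $W_j$ by at most $3$, so $\Pr[B\mid S]\le3x^2$. Thus $\Pr[S]\ge W_0/(6x^2)$.

*Parts 2 and 3.* Take the state $|+\rangle^{\otimes n}$, and put $\sigma^2=\gamma/n$ and $\varepsilon=\sigma/\sqrt k$. Let $Z$ be the Pauli operator $\operatorname{diag}(1,-1)$. Repeat $k$ times the $\varepsilon$-private randomized response measurement
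$$M_y=\bigotimes_{i=1}^n\frac{e^{\varepsilon y_iZ/2}}{2\cosh(\varepsilon/2)},\qquad y\in\{\pm1\}^n.$$
Let $w_i$ be $\varepsilon$ times the sum of the $k$ responses of register $i$. That register ends in a state proportional to $e^{w_iZ/4}|+\rangle$. Hence
$$1-\Delta_k^2=\prod_i\frac{1+\operatorname{sech}(w_i/2)}2\le\exp\Big(-c\sum_i\min(w_i^2,1)\Big).$$
As $k\to\infty$, each $w_i$ converges in law to an equal mixture of the Gaussians $\mathcal N(\pm\sigma^2/2,\sigma^2)$. In the limit, $|w_i|$ stochastically dominates $|\mathcal N(0,\sigma^2)|$.

Taking $n=1$ and $k$ large proves part 2. For any $n$ and large $k$, we have $\Pr[|w_i|\ge\sigma]\ge0.3$. So with probability at least $0.15$, at least $0.15n$ indices satisfy $|w_i|\ge\sigma$. This proves part 3. ∎

## B Operator and martingale inequalities

**Lemma 19.** *Let $T$ and $\Lambda\succeq I$ be self-adjoint operators on a finite-dimensional Hilbert space, and let $\|v\|_*=\|\Lambda^{1/2}v\|$. Suppose that for all $u,v$,*
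$$|\langle v,Tv\rangle|\le b\|v\|\|v\|_*,\qquad |\langle u,[\Lambda,T]v\rangle|\le b\big(\|u\|_*\|v\|+\|u\|\|v\|_*\big).$$
*Then $\|Tv\|\le20b\|v\|_*$ for all $v$.*

*Proof.* For $j\ge0$, let $E_j$ be the spectral projection of $\Lambda$ for the interval $[4^j,4^{j+1})$. Put $T_{ij}=E_iTE_j$.

By the first hypothesis, the self-adjoint compression of $T$ to the range of $E_j+E_{j+1}$ has norm at most $b2^{j+2}$. Hence $\|T_{ij}\|\le4b\,2^j$ when $|i-j|\le1$. Each of the three block diagonals $i-j\in\{-1,0,1\}$ therefore maps $v$ to a vector of norm at most
$$4b\Big(\sum_j4^j\|E_jv\|^2\Big)^{1/2}\le4b\|v\|_*.$$

Now let $i\ge j+2$. We have $\|\Lambda T_{ij}\|\ge4^i\|T_{ij}\|$ and $\|T_{ij}\Lambda\|\le4^{j+1}\|T_{ij}\|$. By the second hypothesis,
$$\tfrac34\,4^i\,\|T_{ij}\|\le\|\Lambda T_{ij}-T_{ij}\Lambda\|\le b(2^{i+1}+2^{j+1})\le3b\,2^i.$$
So $\|T_{ij}\|\le4b\,2^{-i}$. The norms of these blocks and of their adjoints sum to at most $8b\sum_{i\ge2}(i-1)2^{-i}=8b$. Altogether,
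$$\|Tv\|\le12b\|v\|_*+8b\|v\|\le20b\|v\|_*. \qquad ∎$$

The last lemma is a standard Hilbert space form of Azuma's inequality; see [Pin94]. We include a proof because our bounds on the increments are chosen adaptively.

**Lemma 20.** *Let $m_t=d_1+\cdots+d_t$ be a martingale in a Hilbert space. Suppose that $\|d_t\|\le b_t$, where $b_t$ is determined before step $t$, and that $\sum_tb_t^2\le b^2$ always. Then*
$$\Pr\Big[\max_t\|m_t\|\ge x\Big]\le2e^{-x^2/(2b^2)}.$$

*Proof.* Fix $\lambda>0$, condition on the past, and put $u=\|m_{t-1}\|$. Then $\|m_t\|^2\le u^2+b_t^2+2\xi$, where $\xi=\operatorname{Re}\langle m_{t-1},d_t\rangle$ has mean zero and satisfies $|\xi|\le ub_t$. The function $z\mapsto\cosh(\lambda\sqrt z)$ is convex and increasing. Therefore
$$\mathbb E_{t-1}\cosh(\lambda\|m_t\|)\le\frac{\cosh(\lambda(u+b_t))+\cosh(\lambda(u-b_t))}2\le\cosh(\lambda u)\,e^{\lambda^2b_t^2/2}.$$
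Hence $\cosh(\lambda\|m_t\|)\exp\big(-\lambda^2\sum_{j\le t}b_j^2/2\big)$ is a nonnegative supermartingale that starts at $1$. The maximal inequality bounds the required probability by $2e^{-\lambda x+\lambda^2b^2/2}$. Take $\lambda=x/b^2$. ∎
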